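\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{stass}[theorem]{Standing assumptions}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cond}{Cond}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Sset}{\mathbb S}
\newcommand{\M}{\mathbb M}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\J}{\mathcal J}
\newcommand{\K}{\mathcal K}
\newcommand{\GP}{\mathcal{GP}}
\newcommand{\one}{\mathbf 1}

\title{A necessary and sufficient condition for the consistency of stepwise uncertainty reduction, with or without Gaussian priors}
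\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stepwise uncertainty reduction (SUR) strategies choose each evaluation of an expensive function so as to minimize the expected value of an uncertainty functional. Bect, Bachoc and Ginsbourger (Bernoulli, 2019) proved their consistency for Gaussian priors under three hypotheses: two continuity properties, and the existence of a useful evaluation whenever some uncertainty remains. We remove Gaussianity. For every separable Bayes risk, we show that both continuity hypotheses hold automatically, and that a weaker form of the third is necessary and sufficient. We then characterize the quantities of interest that are learned under every prior. As applications, the standard excursion set strategies are consistent for every prior with continuous paths, and the knowledge gradient for every integrable mixture of Mat\'ern priors. Greedy variance reduction is consistent for all monotone quantities under a Mat\'ern prior (at a polynomial rate for Lipschitz ones), for a generic quantity under any Gaussian prior, and for all quantities and all priors on a finite space once each point has been observed with Gaussian noise.
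\end{abstract}

\section{Introduction}

When a function is costly to evaluate, it is natural to select the evaluations one at a time, in the light of those already made. Stepwise uncertainty reduction (SUR) is a Bayesian way of doing so. The function is modeled as a random process $\xi$, a functional $\Hc$ measures the uncertainty on a quantity of interest, and each new point minimizes the expected value of $\Hc$ after the evaluation. The knowledge gradient \cite{FPD} and the excursion set strategies of \cite{BGLPV} are of this kind. A rule that looks only one step ahead may stop exploring too early, so the first question is whether it is \emph{consistent}: does $\Hc(\Prob_n)\to0$ almost surely, where $\Prob_n$ is the posterior after $n$ evaluations?

The most general answer known to us is Theorem~3.12 of Bect, Bachoc and Ginsbourger \cite{BBG}. It concerns Gaussian priors, Gaussian noise, and functionals that cannot increase on average. Write $\G(\nu)$ for the largest expected decrease of $\Hc$ that one evaluation can bring under $\nu$, and $\Prob_\infty$ for the posterior given all the data. The theorem gives consistency if
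\begin{enumerate}[i)]
\item $\Hc(\Prob_n)\to\Hc(\Prob_\infty)$ almost surely,
\item $\G(\Prob_n)\to\G(\Prob_\infty)$ almost surely,
\item $\G(\nu)=0$ implies $\Hc(\nu)=0$, for every Gaussian measure $\nu$.
\end{enumerate}
These hypotheses have to be checked for each functional. Stange and Ginsbourger \cite{SG} extended the theory to vector-valued Gaussian processes, and Lartaud, Humbert and Garnier \cite{LHG} applied it to inverse problems. Other sufficient conditions are due to Frazier and Powell \cite{FP}, who show when a policy uses every measurement type infinitely often, and to Cheng et al.\ \cite{CADY}, for posterior sampling on a finite space.

Here we replace i)--iii) by an exact criterion. The prior is any distribution on continuous functions, and the noise need not be Gaussian. Suppose that $\Hc$ is a \emph{separable risk}, that is, an infimum of countably many finite expected losses; all the regular losses of \cite{BBG} give such risks. Theorem~\ref{thm:main} shows that i) and ii) then always hold. It also shows that consistency over a class of priors is \emph{equivalent} to iii) restricted to \emph{pinned} measures, those under which $\xi$ is known at some point. For a single prior, Theorem~\ref{thm:single} gives the exact worst-case limit of the risk.

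The remaining question is where a greedy rule can stall. Theorem~\ref{thm:learn} answers it for the class of all priors: roughly, a quantity is always learned if and only if its values can be told apart by the one-point marginals of $\xi$. For particular priors much more is learned. Theorems~\ref{thm:mono} and~\ref{thm:finite} give consistency for large classes of quantities, including some for which iii) is false.

The supermartingale step of our proof is that of \cite{BBG}, and the view of uncertainty as a Bayes risk goes back to DeGroot \cite{DeG}. Studying limit beliefs is also a standard method in the economics of learning \cite{ABHJ}. Other related ideas are credited where they appear. As in \cite{BBG}, all statements assume that $\xi$ is drawn from the prior used by the design.

Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:sur} contains the general results and Section~\ref{sec:appl} four applications. Auxiliary lemmas are proved in the appendix.

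\section{Preliminaries: random functions and sequential design}\label{sec:prelim}

\subsection{Model}

Let $\xi$ be a random function from $\X$ to $\R^p$, observed through
\[
Z_n=\psi(X_n,\xi(X_n),U_n)\in\R^\ell,\qquad n\ge1,
\]
where $\psi$ is Borel and the $U_n$ are i.i.d.\ and independent of $\xi$. Let $\kappa(x,y)$ be the law of $\psi(x,y,U_1)$, and write $\kappa\varphi(x,y)=\int\varphi\,d\kappa(x,y)$. A \emph{sequential design} is a sequence $(X_n)$ such that $X_{n+1}$ is measurable with respect to $\F_n=\sigma(X_i,Z_i:i\le n)$.

\begin{stass}\leavevmode
\begin{enumerate}[i)]
\item $\X$ is a compact metric space, and $\xi$ is a random element of the Banach space $\Sset=\mathcal C(\X;\R^p)$;
\item $(x,y)\mapsto\kappa(x,y)$ is weakly continuous;
\item $y\mapsto\kappa(x,y)$ is one-to-one for each $x$.
\end{enumerate}
\end{stass}

The noise is called \emph{Gaussian} if $p=1$ and $Z_n=\xi(X_n)+\tau(X_n)U_n$, with $U_n$ standard normal and $\tau\ge0$ continuous. It is called \emph{invertible} if, for each $x$, the only finite signed measure $\pi$ with $\int\kappa(x,y)\,\pi(dy)=0$ is zero. Additive noise whose characteristic function does not vanish is invertible. This covers exact evaluations, Gaussian vectors, and Laplace or Student errors.

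We fix a countable dense set $\X_0\subset\X$. The words ``under $\nu$'' mean that $\xi\sim\nu$ and that $Z_x=\psi(x,\xi(x),U_1)$ is one observation at $x$. Measures on $\Sset$ are Borel probability measures.

\subsection{Conditioning}

Let $\F_\infty=\bigvee_n\F_n$, and let $\Prob_n$ be the conditional law of $\xi$ given $\F_n$, for $n\le\infty$. By measurable disintegration \cite[Proposition~7.27]{BS}, the law of $\xi$ given $Z_x=z$ under $\nu$ has a version $\Cond_{x,z}(\nu)$ that is Borel in $(x,z,\nu)$. We take $\Prob_{n+1}=\Cond_{X_{n+1},Z_{n+1}}(\Prob_n)$.

\begin{definition}
A measure $\nu$ is \emph{pinned at $x$} if $\xi(x)$ is almost surely constant under $\nu$, and \emph{pinned} if this holds for some $x$. A Borel class $\M$ of measures is \emph{stable} if, for every prior in $\M$ and every sequential design, almost surely $\Prob_n\in\M$ for all $n\le\infty$.
\end{definition}

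The class of all measures is stable. So are the compactly supported measures, and the measures that integrate a given sequence of functions.

\begin{lemma}\label{lem:pin}
For every prior and every sequential design, almost surely, $\Prob_\infty$ is pinned at all cluster points of $(X_n)$. In particular, it is pinned.
\end{lemma}

\begin{lemma}\label{lem:deconv}
Assume invertible noise, and let $W$ be a real function of $\xi$, integrable under $\nu$. If $\E(W\mid Z_x)=\E W$ for all $x\in\X_0$, then $\E(W\mid\xi(x))=\E W$ for all $x\in\X$.
\end{lemma}

\subsection{Gaussian priors}

Suppose that the noise is Gaussian and that the prior is the Gaussian measure $\GP(m,k)$. By \cite[Propositions~2.6 and~2.9]{BBG}, almost surely, $\Prob_n=\GP(m_n,k_n)$ for all $n\le\infty$, and $k_n\to k_\infty$ uniformly. Thus the Gaussian class is stable. Let $(\K_n,\|\cdot\|_n)$ be the reproducing kernel Hilbert space (RKHS) of $k_n$, and set $b^2=\max_x(k(x,x)+\tau^2(x))$.

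We shall use a standard decomposition. If $\xi$ is Gaussian and $h$ has norm one in its RKHS, then
\begin{equation}\label{eq:split}
\xi=\xi^\circ+Nh,
\end{equation}
where $N$ is standard normal, is independent of $\xi^\circ$, and lies in the closed linear span of the variables $\xi(x)-\E\xi(x)$.

\begin{definition}
The covariance $k$ is \emph{local} if, for each $u\in\X$ and each neighborhood $V$ of $u$, the space $\K_0$ contains a function $h\ge0$ that is positive at $u$ and zero outside $V$.
\end{definition}

This is a close relative of the no-empty-ball property of \cite{VB}. Mat\'ern covariances on $\X\subset\R^d$ are local, since their RKHS contains the restrictions of all smooth compactly supported functions.

Let $\Lambda$ consist of the cluster points of $(X_n)$ and of the design points at which $\tau=0$. This set is closed and non-empty. By Lemma~\ref{lem:pin}, whatever the prior, $\Prob_\infty$ is almost surely pinned at all points of $\Lambda$.

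\begin{lemma}\label{lem:rkhs}
a) For $n<\infty$, $\K_n$ is the set of $h\in\K_0$ that vanish at those $X_i$, $i\le n$, where $\tau(X_i)=0$, and
\[
\|h\|_n^2=\|h\|_0^2+\sum_{i\le n:\ \tau(X_i)>0}h(X_i)^2/\tau(X_i)^2 .
\]
b) If $k$ is local then, almost surely, for every $u\notin\Lambda$ there is $h\ge0$ in $\K_\infty$ with $h(u)>0$.
\end{lemma}

\section{Stepwise uncertainty reduction}\label{sec:sur}

\subsection{Uncertainty functionals and SUR designs}

Let $\M$ be a stable class and let $\Hc:\M\to[0,\infty)$ be measurable. Following \cite{BBG}, set $H_n=\Hc(\Prob_n)$ and, with the expectation taken under $\nu$,
\[
\J_x(\nu)=\E\,\Hc(\Cond_{x,Z_x}(\nu)),\qquad \G_x=\Hc-\J_x,\qquad \G=\sup_{x\in\X}\G_x .
\]
We have $\E(H_{n+1}\mid\F_n)=\J_{X_{n+1}}(\Prob_n)$, and $\Hc$ is said to have the \emph{supermartingale property} if $\G_x\ge0$ for all $x$. A design is \emph{quasi-SUR} if, for some integer $n_0$ and some deterministic non-negative sequence $\varepsilon_n\to0$,
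\[
\G_{X_{n+1}}(\Prob_n)\ge\G(\Prob_n)-\varepsilon_n\qquad(n\ge n_0).
\]
It is \emph{SUR} if one can take $\varepsilon_n=0$, and \emph{consistent} if $H_n\to0$ almost surely.

\begin{definition}
The functional $\Hc$ is a \emph{separable risk} on $\M$ if there are Borel functions $L_j:\Sset\to[0,\infty)$, $j\ge1$, integrable under every $\nu\in\M$, such that $\Hc(\nu)=\inf_j\int L_j\,d\nu$ on $\M$.
\end{definition}

No continuity is required of the losses $L_j$. Separable risks have the supermartingale property, since the expectation of an infimum is at most the infimum of the expectations.

Our main example is the \emph{variance functional} of a Borel map $Q$ from $\Sset$ to a separable Hilbert space. It is defined on the measures under which $Q=Q(\xi)$ is square-integrable, and satisfies
\[
\Hc(\nu)=\E\|Q-\E Q\|^2,\qquad \G_x(\nu)=\E\|\E(Q\mid Z_x)-\E Q\|^2 .
\]
Here $L_j=\|Q-d_j\|^2$ for a dense sequence $(d_j)$. Consistency then amounts to $\E(Q\mid\F_n)\to Q$, almost surely and in $L^2$.

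\subsection{General convergence results}

\begin{theorem}\label{thm:main}
Let $\Hc$ have the supermartingale property on a stable class $\M$. Consider the condition
\begin{equation}\tag{C}\label{eq:C}
\G(\nu)=0\ \Longrightarrow\ \Hc(\nu)=0,\qquad\text{for every pinned }\nu\in\M .
\end{equation}
\begin{enumerate}[a)]
\item If \eqref{eq:C} fails, some SUR design is inconsistent under some prior in $\M$.
\item Under any prior in $\M$, every quasi-SUR design satisfies $\G(\Prob_n)\to0$ almost surely. The design is consistent if \eqref{eq:C} holds and, almost surely,
\begin{equation}\label{eq:cont}
\Hc(\Prob_n)\to\Hc(\Prob_\infty)\quad\text{and}\quad\G(\Prob_n)\to\G(\Prob_\infty).
\end{equation}
\item If $\Hc$ is a separable risk, then \eqref{eq:cont} holds almost surely and in $L^1$, for every prior in $\M$ and every sequential design.
\end{enumerate}
Hence, for a separable risk, all quasi-SUR designs are consistent under all priors in $\M$ if and only if \eqref{eq:C} holds.
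\end{theorem}

The idea behind c) is that choosing a point, observing there and then deciding is itself a decision. The best expected uncertainty after one more evaluation is therefore a risk too. We show that it is separable, so that a single martingale argument gives both limits.

\begin{lemma}\label{lem:sep}
If $\Hc$ is a separable risk, so is $\J=\inf_{x\in\X}\J_x$. Moreover $\J=\inf_{x\in\X_0}\J_x$.
\end{lemma}

\begin{proof}
Let $\Delta_r$ be the probability simplex in $\R^r$. For a Borel map $\delta:\R^\ell\to\Delta_r$, put
\[
L_{x,\delta}(f)=\sum_{j\le r}L_j(f)\,\kappa\delta_j(x,f(x)),
\]
so that $\int L_{x,\delta}\,d\nu=\E\sum_j\delta_j(Z_x)L_j(\xi)$. By dominated convergence,
\[
\J_x(\nu)=\inf_r\E\min_{j\le r}\E(L_j(\xi)\mid Z_x)=\inf_r\inf_\delta\int L_{x,\delta}\,d\nu .
\]
The last integral is continuous in $\delta$ for the norm of $L^1(\rho)$, where $\rho$ is the finite measure $\rho(A)=\E(\sum_{j\le r}L_j(\xi)\one_{Z_x\in A})$. Continuous $\Delta_r$-valued maps are dense among Borel ones for this norm: approximate in $L^1(\rho;\R^r)$, then project onto $\Delta_r$. We may therefore restrict $\delta$ to a countable set $D_r$ that is dense in $\mathcal C(\R^\ell;\Delta_r)$ for locally uniform convergence. This set depends neither on $\nu$ nor on $x$.

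For $\delta\in D_r$, the function $x\mapsto L_{x,\delta}(f)$ is continuous and bounded by $\sum_{j\le r}L_j(f)$. Hence $x\mapsto\int L_{x,\delta}\,d\nu$ is continuous, and we may restrict $x$ to $\X_0$. Only countably many losses remain.
\end{proof}

In particular, quasi-SUR designs exist for any positive sequence $(\varepsilon_n)$: take the first point of $\X_0$ that satisfies the required inequality.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) Let $\nu\in\M$ be pinned at $x_0$, with $\G(\nu)=0<\Hc(\nu)$. Under the prior $\nu$, observations at $x_0$ are independent of $\xi$, so the design $X_n\equiv x_0$ gives $\Prob_n=\nu$ for all $n$. It is SUR, because all gains vanish, and it is inconsistent.

b) Telescoping gives $\sum_n\E\,\G_{X_{n+1}}(\Prob_n)\le H_0$. Thus $\G_{X_{n+1}}(\Prob_n)\to0$ almost surely, and $\G(\Prob_n)\to0$ by the quasi-SUR property. Under \eqref{eq:cont} we get $\G(\Prob_\infty)=0$. Lemma~\ref{lem:pin} and \eqref{eq:C} give $\Hc(\Prob_\infty)=0$, so $H_n\to0$.

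c) For every $j$,
\[
\E(\Hc(\Prob_\infty)\mid\F_n)\le\Hc(\Prob_n)\le\E(L_j(\xi)\mid\F_n).
\]
By L\'evy's martingale convergence theorem, the left side tends to $\Hc(\Prob_\infty)$ and the right side to $\int L_j\,d\Prob_\infty$. Taking the infimum over $j$ proves almost sure convergence. The upper bound with $j=1$ gives uniform integrability. By Lemma~\ref{lem:sep} the same argument applies to $\J$, and $\G=\Hc-\J$.
\end{proof}

\begin{remark}
Part b) contains Theorem~3.12 of \cite{BBG}. Corollary~3.19 there gives consistency for losses that satisfy five conditions (Definition~3.18). The first three make $\Hc$ a separable risk. Part c) deletes the fourth, on continuity and uniform integrability. The fifth is hypothesis iii), and \eqref{eq:C} is strictly weaker. For example, take $\X=\{1,2\}$, the Gaussian model, and the variance of $\xi(1)\xi(2)$. Independent standard coordinates violate iii). Under a pinned measure, the product is a multiple of one coordinate, so \eqref{eq:C} holds.
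\end{remark}

\begin{remark}
Separability cannot be dropped. Take the Gaussian model on a single point, with $\tau=1$ and the loss $(f-d)^2+\one_{f\ne d'}$, $(d,d')\in\R^2$. The risk is $\var\xi+\one_{\var\xi>0}$. It satisfies \eqref{eq:C}, yet $H_n\to1$ under a non-degenerate prior. The expected improvement functional is not separable either, since it can violate \eqref{eq:cont} \cite[proof of Proposition~4.11]{BBG}. We add nothing to its direct treatment in that paper.
\end{remark}

For a separable risk and a quasi-SUR design, parts b) and c) give
\begin{equation}\label{eq:key}
\G(\Prob_\infty)=0\quad\text{and}\quad H_n\to\Hc(\Prob_\infty)\qquad\text{almost surely},
\end{equation}
whether or not \eqref{eq:C} holds. For a given prior, therefore, only the measures that a design can reach matter. This too has a converse.

\begin{theorem}\label{thm:single}
For a separable risk and a fixed prior in $\M$,
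\[
\sup_{\text{quasi-SUR designs}}\ \lim_n\E H_n\;=\;\sup_{\text{all sequential designs}}\E\bigl(\Hc(\Prob_\infty)\one_{\G(\Prob_\infty)=0}\bigr).
\]
\end{theorem}

\begin{proof}
The inequality $\le$ follows from \eqref{eq:key} and convergence in $L^1$. Conversely, fix a design and $\eta>0$, and let $A=\{\G(\Prob_\infty)=0\}$. By Theorem~\ref{thm:main} c) and Egorov's theorem, there is an event $B\subset A$, with $\E(\Hc(\Prob_\infty)\one_{A\setminus B})\le\eta$, on which $\G(\Prob_n)$ is bounded and tends uniformly to zero. Choose positive numbers $\varepsilon_n\to0$ such that $\G(\Prob_n)\le\varepsilon_n$ on $B$ for all $n$.

Define a new design that follows the given one as long as $\G(\Prob_n)\le\varepsilon_n$, and selects $\varepsilon_n$-optimal points from the first failure on. Before that time every point is $\varepsilon_n$-optimal, so the new design is quasi-SUR. It agrees with the given design on $B$. Its limiting expected risk is thus at least $\lim_n\E(H_n\one_B)=\E(\Hc(\Prob_\infty)\one_B)$.
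\end{proof}

\subsection{Quantities that are learned under every prior}

Let $Q$ be a Borel map from $\Sset$ to a Polish space. Call a separable risk on the class of all measures \emph{faithful} for $Q$ if, under any $\nu$, $\Hc(\nu)=0$ exactly when $Q$ is almost surely constant, and $\G_x(\nu)=0$ exactly when $Q$ is independent of $Z_x$. One example is the Shannon entropy of a $Q$ with finitely many values. For any $Q$, one can take the variance functional of $(2^{-j}\one_{Q\in B_j})_j\in\ell^2$, where $(B_j)$ is a countable algebra generating the Borel sets.

Two measures form a \emph{confounding pair} if they are pinned, give the same law to $\xi(x)$ for each $x$, and make $Q$ almost surely equal to two different constants. An \emph{additive functional} is a finite sum $f\mapsto\sum_ig_i(f(x_i))$ with each $g_i$ bounded and continuous.

\begin{theorem}\label{thm:learn}
Assume invertible noise, and let $\Hc$ be faithful for $Q$.
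\begin{enumerate}[a)]
\item All quasi-SUR designs are consistent under all priors if and only if there is no confounding pair.
\item Let $Q$ be continuous. All quasi-SUR designs are consistent under all compactly supported priors if and only if the following holds. Whenever $Q$ equals two different constants on two compact subsets $K,K'$ of the same slice $\{f:f(x_0)=y_0\}$, some additive functional is positive on $K$ and negative on $K'$.
\end{enumerate}
\end{theorem}

\begin{proof}
a) If $(\nu,\nu')$ is a confounding pair, then $(\nu+\nu')/2$ is pinned. Under this mixture, $Q$ is non-constant and independent of each $\xi(x)$, hence of each $Z_x$. So \eqref{eq:C} fails.

Conversely, let $\nu$ be pinned with $\G(\nu)=0<\Hc(\nu)$. By Lemma~\ref{lem:deconv}, $Q$ is independent of each $\xi(x)$. Let $\nu_a=\nu(\cdot\mid Q=a)$. For almost every $a$, the measure $\nu_a$ is carried by $\{Q=a\}$ and has the same marginals as $\nu$ at all points of $\X_0$. By continuity of the paths, the marginals agree at all points of $\X$. Since $Q$ is not constant, two such values of $a$ exist, and they give a confounding pair. Now apply Theorem~\ref{thm:main}.

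b) The same argument works in the class of compactly supported measures. By continuity of $Q$, the supports of a confounding pair are then sets $K,K'$ as in the statement. It remains to show that an additive functional separates two such sets if and only if they do not carry measures with the same one-point marginals.

A separating functional has a positive integral on $K$ and a negative one on $K'$, so the marginals cannot agree. For the converse, enumerate as $(A_i)$ the functions $f\mapsto g(f(x))$, with $x\in\X_0$ and $g$ in a countable measure-determining set of bounded continuous functions. The map $\nu\mapsto(\int A_i\,d\nu)_i$ sends the measures on $K$ and those on $K'$ to disjoint compact convex subsets of $\R^{\mathbb N}$. By the Hahn--Banach theorem, a finite linear combination of coordinates separates them strictly. Evaluate it at Dirac masses and subtract a constant.
\end{proof}

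The duality in b) is of the kind known for threshold functions \cite{Elgot} and for sets determined by their projections \cite{FLRS}.

\begin{remark}
For $p=1$, the set of maximizers of $\xi$ is learned under every prior. Indeed, suppose that it equals $A$ under $\nu$ and $A'$ under $\nu'$, with $u\in A\setminus A'$ and $u'\in A'$. Then $\E\arctan\xi(u)-\E\arctan\xi(u')$ is non-negative under $\nu$ and negative under $\nu'$, so the marginals differ. A quantitative relative of this comparison appears in \cite{RV}.
\end{remark}

\section{Applications to sequential design strategies}\label{sec:appl}

We first extend three strategies studied in \cite{BBG} beyond Gaussian priors. We then turn to whole classes of quantities of interest.

\subsection{Excursion sets, volumes and quantiles}

Let $\mu$ be a probability measure on $\X$ and $B$ a Borel subset of $\R^p$. The integrated Bernoulli variance of \cite{BGLPV} is the variance functional of $Q(f)=\one_B\circ f\in L^2(\mu)$. We also consider real quantities $Q$ such that, for each $t\in\R$, there is a bounded Borel function $v_t$ with
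\begin{equation}\label{eq:thr}
Q(f)>t\iff V_t(f):=\int v_t(f(u))\,\mu(du)>0 .
\end{equation}
The excursion volume $\mu(f\in B)$ is of this type, with $v_t=\one_B-t$. For $p=1$, so are the $\alpha$-quantile of $f$ under $\mu$, with $v_t(y)=\alpha-\one_{y\le t}$, and $\max f$, with $v_t(y)=\one_{y>t}$ and $\mu$ of full support.

\begin{theorem}
Assume invertible noise. Let $Q$ be $\one_B\circ f$, or satisfy \eqref{eq:thr}. Under every prior for which $Q$ is square-integrable, every quasi-SUR design for the variance of $Q$ is consistent.
\end{theorem}

\begin{proof}
We check \eqref{eq:C}. Let $\G(\nu)=0$. In the first case, put $W_u=\one_B(\xi(u))$. For $\mu$-almost every $u$, we have $\E(W_u\mid Z_x)=\E W_u$ for all $x\in\X_0$. Lemma~\ref{lem:deconv} at $x=u$ gives $W_u=\E W_u$, so $\Hc(\nu)=0$.

In the second case, take $t=\E Q$. Lemma~\ref{lem:deconv} and Fubini's theorem give $\E((Q-t)V_t)=0$. The integrand is non-negative, and positive where $Q>t$. Hence $Q\le\E Q$ almost surely, and $Q$ is constant.
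\end{proof}

For excursion sets and their volume, this was known for Gaussian priors and noise \cite{BBG,SG}. The theorem also covers hierarchical, warped and deep Gaussian processes with continuous paths.

\subsection{The knowledge gradient functional}

From now on the noise is Gaussian. The knowledge gradient is the SUR strategy for $\Hc(\nu)=\E\max\xi-\max_u\E\xi(u)$. On the measures with $\E\max|\xi|<\infty$, this is a separable risk with losses $\max f-f(u)$, $u\in\X_0$.

\begin{theorem}
Suppose that $\E\max|\xi|<\infty$ and that, given a random parameter $\theta$ in a Polish space, $\xi$ is Gaussian with a local covariance. Then every quasi-SUR design for the knowledge gradient functional is consistent.
\end{theorem}

Thus, subject to integrability, any hyperprior may be put on the mean, variance, range and regularity of a Mat\'ern model.

\begin{proof}
We first note that, for an integrable $Y$ and an independent standard normal $U$,
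\begin{equation}\label{eq:oneside}
\E(Y\mid Y+\tau U)\le c\ \text{ a.s.}\quad\Longrightarrow\quad Y\le c\ \text{ a.s.}
\end{equation}
This is clear for $\tau=0$. Otherwise, the hypothesis says that $\E\bigl((Y-c)e^{z(Y-c)/\tau^2-Y^2/(2\tau^2)}\bigr)\le0$ for almost every $z$. If $\Prob(Y>c)>0$, the left side tends to $+\infty$ with $z$.

Given $\theta$, the sequence $(X_n)$ is a sequential design for a Gaussian prior. By Lemma~\ref{lem:rkhs} b), the law of $\xi$ given $\F_\infty$ and $\theta$ is almost surely Gaussian with positive variance outside $\Lambda$. The set $\Lambda$ depends only on the data. Averaging over $\theta$, we find that almost surely, under $\nu=\Prob_\infty$, the variable $\xi(u)$ is unbounded below for every $u\notin\Lambda$.

Work under this $\nu$, and let $x^*$ maximize its mean. By \eqref{eq:key},
\[
0=\G_x(\nu)=\E\max_u\E(\xi(u)-\xi(x^*)\mid Z_x),
\]
so $\E(\xi(u)-\xi(x^*)\mid Z_x)\le0$ for all $u$ and $x$. Take $x=x^*$ and $u\in\Lambda$, so that $\xi(u)$ is constant. By \eqref{eq:oneside}, $\xi(x^*)$ is bounded below. Hence $x^*\in\Lambda$, and $\xi(x^*)$ equals a constant $c$. Now take $x=u$ arbitrary. By \eqref{eq:oneside} again, $\xi(u)\le c$ almost surely. Continuity gives $\max\xi=c$, so $\Hc(\nu)=0$.
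\end{proof}

\begin{remark}
Some assumption on the prior is needed. On $\X=\{0,1,2\}$, let $\xi(0)=0$, and let $\xi(1)$ and $\xi(2)$ be independent and uniform on $\{1,3\}$ and $\{0,2\}$. The point $1$ remains optimal after any single observation, so $\G=0$, while $\Hc=1/4$.
\end{remark}

\subsection{Monotone quantities of interest}

Call a Borel map $Q:\Sset\to\R$ \emph{monotone} if $f\le g$ implies $Q(f)\le Q(g)$. Examples are max--min values, superquantiles, and the indicator that an excursion set connects two regions.

Such quantities can violate \eqref{eq:C}, and hence iii), on the Gaussian class. Take continuous functions $\phi_1,\dots,\phi_4$ whose supports are disjoint and do not cover $\X$, with $\phi_i(u_i)=1$. Let $Q$ indicate that $f(u_1),f(u_2)>0$ or $f(u_3),f(u_4)>0$. If
\[
\xi=N_1(\phi_1-\phi_3)+N_2(\phi_2-\phi_4)
\]
with $N_1,N_2$ independent and standard normal, then $Q=\one_{N_1N_2>0}$ is independent of each $\xi(x)$. The next result shows that no such measure is reached from a local prior.

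\begin{theorem}\label{thm:mono}
Let the prior be Gaussian with a local covariance, and let $Q$ be monotone and square-integrable. Then every quasi-SUR design for the variance of $Q$ is consistent.
\end{theorem}

\begin{proof}
By compactness, $\K_0$ contains a function $h_0>0$ of norm one. Apply \eqref{eq:split} to $h_0$. The monotone function $t\mapsto Q(\xi^\circ+th_0)$ has at most countably many jumps, so
\begin{equation}\label{eq:left}
Q(f-h_0/j)\to Q(f)\qquad(j\to\infty)
\end{equation}
for almost every $f$ under the prior. Almost surely, the same then holds under $\Prob_\infty$.

Fix a realization $\nu$ of $\Prob_\infty$ outside a null set, so that $\G(\nu)=0$ by \eqref{eq:key}. If $\Lambda=\X$, then $\nu$ is a Dirac mass. Otherwise, by the Lindel\"of property, a countable positive combination of the functions of Lemma~\ref{lem:rkhs} b) gives $h\ge0$, of norm one in $\K_\infty$, that is positive on all of $\X\setminus\Lambda$.

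Apply \eqref{eq:split} to $h$, under $\nu$. Since $\cov(Q,\xi(x))=\cov(Q,Z_x)=0$ for all $x$, we have $\E(QN)=0$. Given $\xi^\circ$, the variable $Q$ is a non-decreasing function of $N$. Thus $\E(QN\mid\xi^\circ)\ge0$, with equality only if this function is constant. It follows that, for $\nu$-almost every $f$,
\begin{equation}\label{eq:inv}
Q(f+th)=Q(f)\qquad\text{for all }t\in\R .
\end{equation}

The functions that satisfy \eqref{eq:left} and \eqref{eq:inv} and equal $m_\infty$ on $\Lambda$ form a set of full $\nu$-measure. Let $f,f'$ be two of them. The compact set $\{f'-h_0/j\ge f\}$ does not meet $\Lambda$, so $h$ is bounded away from zero on it. Hence $f'-h_0/j\le f+th$ on $\X$ for large $t$, and $Q(f'-h_0/j)\le Q(f)$. Letting $j\to\infty$ gives $Q(f')\le Q(f)$. By symmetry, $Q$ is $\nu$-almost surely constant.
\end{proof}

The argument uses the existence of non-negative functions in the posterior RKHS. Bounding the norm of such a function leads to a rate.

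\begin{theorem}\label{thm:rate}
Let $\X=[0,1]^d$, and let the prior be Gaussian with a Mat\'ern covariance of regularity $s>0$. Let $Q$ be monotone and $1$-Lipschitz for the supremum norm, and let $\Hc$ be its variance functional. Then, along every sequential design,
\begin{equation}\label{eq:loj}
\G(\Prob_n)\ge c\,H_n^{4+d/s}.
\end{equation}
If $\G_{X_{n+1}}(\Prob_n)\ge\gamma\,\G(\Prob_n)$ for all $n$ and some $\gamma\in(0,1]$, then
\[
\E\bigl(Q-\E(Q\mid\F_n)\bigr)^2\le C\,(\gamma n)^{-s/(3s+d)} .
\]
The constants $c,C>0$ depend only on $d$, $k$ and $\max\tau$.
\end{theorem}

We do not claim that this exponent is optimal. The proof uses the following lemma.

\begin{lemma}\label{lem:lambda}
For such a $Q$ and any Gaussian measure with covariance $k'$, there is a positive measure $\lambda$ on $\X$, of mass at most one, such that
\[
\var Q\le\int k'(u,u)\,\lambda(du),\qquad\cov(Q,\xi(x))=\int k'(x,u)\,\lambda(du)\quad(x\in\X).
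\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Take $\lambda$ for the measure $\Prob_n$. Put $G=\G(\Prob_n)$ and $g=\int k_n(\cdot,u)\lambda(du)\in\K_n$. Under $\Prob_n$ we have $g(x)=\cov(\E(Q\mid Z_x),Z_x)$, so $|g|\le b\sqrt G$ and
\begin{equation}\label{eq:g}
\|g\|_n^2=\int g\,d\lambda\le b\sqrt G .
\end{equation}

Let $M\ge1$ be an integer. By the power function bound for Mat\'ern kernels \cite{WS}, there is a grid of at most $M$ points such that $\max e^2\le C_1M^{-2s/d}\|e\|_0^2$ for every $e\in\K_0$ vanishing on it. Let $(e_i)$ be an orthonormal basis, in $\K_n$, of the span of the $k_n(u,\cdot)$ with $u$ in the grid. Set $h=\sum_ie_i^2$. The orthogonal complement of this span consists of functions vanishing on the grid, and its kernel is $k_n-\sum_ie_i\otimes e_i$. Since $\|\cdot\|_0\le\|\cdot\|_n$,
\begin{equation}\label{eq:h}
0\le k_n(u,u)-h(u)\le C_1M^{-2s/d}.
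\end{equation}

We claim that $h\in\K_n$ and $\|h\|_n^2\le CM$. The Gram matrix of $(e_i)$ in $\K_0$ has eigenvalues in $[0,1]$, so $\sum_ie_i\otimes e_i$ has squared norm at most $M$ in $\K_0\otimes\K_0$. Restriction to the diagonal is a contraction from this space to the RKHS of $k^2$ \cite{Aron}. The spectral density $w(\omega)\propto(a^2+|\omega|^2)^{-s-d/2}$ of $k$ satisfies
\[
(w*w)(\omega)\le2\,w(\omega/2)\int w\le Cw(\omega).
\]
Hence $Ck-k^2$ is positive semi-definite, and the RKHS of $k^2$ embeds continuously in $\K_0$. This proves $\|h\|_0^2\le CM$. Next, $h$ vanishes at the noiseless design points, as every $e_i$ does. Summing over the other design points and using $h\le b^2$,
\[
\sum_j\frac{h(X_j)^2}{\tau(X_j)^2}\le b^2\sum_i\sum_j\frac{e_i(X_j)^2}{\tau(X_j)^2}\le b^2M .
\]
The claim follows from Lemma~\ref{lem:rkhs} a).

Combining Lemma~\ref{lem:lambda}, \eqref{eq:h} and \eqref{eq:g}, we obtain
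\[
H_n\le C_1M^{-2s/d}+\langle h,g\rangle_n\le C_1M^{-2s/d}+CM^{1/2}G^{1/4}.
\]
If $H_n>0$, choose $M=\lceil(2C_1/H_n)^{d/(2s)}\rceil$. As $H_n\le b^2$, we have $M\le CH_n^{-d/(2s)}$, and \eqref{eq:loj} follows.

Finally, set $a_n=\E H_n$ and $\beta=3+d/s$. Jensen's inequality gives $a_{n+1}\le a_n-c\gamma a_n^{1+\beta}$. Therefore $a_{n+1}^{-\beta}\ge a_n^{-\beta}+\beta c\gamma$ as long as $a_{n+1}>0$, and $a_n\le(\beta c\gamma n)^{-1/\beta}$.
\end{proof}

\subsection{Arbitrary quantities of interest}

We end with two results that assume no structure on $Q$. In the first, the noise keeps the posterior away from the measures that violate \eqref{eq:C}. Random perturbations play a similar part in the analysis of greedy decision trees \cite{BDM}.

\begin{theorem}\label{thm:finite}
Let $\X$ be finite and $\tau>0$. For every prior and every square-integrable real $Q$, every quasi-SUR design for the variance of $Q$ that visits each point at least once is consistent.
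\end{theorem}

\begin{proof}
Without changing the joint law of $\xi$ and the data, assume that the $j$th evaluation at $x$ returns $Z_{x,j}=\xi(x)+\tau(x)U_{x,j}$, with independent standard normal $U_{x,j}$. Fix $(n_x)\in\{1,2,\dots,\infty\}^\X$, and let $A$ be the event that each $x$ is visited exactly $n_x$ times. There are countably many such events, so it suffices to show that $\Hc(\Prob_\infty)=0$ almost surely on $A$.

Let $\mathcal A=\sigma(Z_{x,j}:x\in\X,\ j\le n_x)$. The event $A$ belongs to both $\mathcal A$ and $\F_\infty$, and their traces on $A$ agree. Thus $\Prob_\infty=\Prob(\xi\in\cdot\mid\mathcal A)$ almost surely on $A$. Put $I=\{x:n_x<\infty\}$. Outside $I$, the data determine $\xi(x)$ by the law of large numbers, so we may assume that $I$ is non-empty. Let $\pi$ be the law of $\xi$ given $(\xi(x))_{x\notin I}$. By Bayes' formula, $\Prob(\xi\in\cdot\mid\mathcal A)=\pi_Y$, where $Y_x=\tau(x)^{-2}\sum_{j\le n_x}Z_{x,j}$ and
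\[
\pi_y(df)\propto\exp\Bigl(\sum_{x\in I}\Bigl[y_xf(x)-\frac{n_xf(x)^2}{2\tau(x)^2}\Bigr]\Bigr)\pi(df),\qquad y\in\R^I .
\]

Condition on $(\xi(x))_{x\notin I}$. Then $Y$ has a Lebesgue density, because each $n_x\ge1$. The function $\varphi(y)=\int Q\,d\pi_y$ is real-analytic, and $\partial\varphi/\partial y_x$ is the covariance of $Q$ and $\xi(x)$ under $\pi_y$. So \eqref{eq:key} gives $\nabla\varphi(Y)=0$ almost surely on $A$. If $\varphi$ is not constant, the zero set of its gradient is Lebesgue-null, and $A$ has conditional probability zero. If $\varphi\equiv c$, uniqueness of Laplace transforms gives $Q=c$ almost surely under $\pi$, and $\Hc(\pi_Y)=0$.
\end{proof}

\begin{theorem}
Let $\X$ be any compact metric space and $\nu_0=\GP(m,k)$ any Gaussian prior. For all $Q$ in a dense $G_\delta$ subset of $L^2(\nu_0)$, every quasi-SUR design for the variance of $Q$ is consistent.
\end{theorem}

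\begin{proof}
For a sequential design $D$, set $\alpha_D(Q)=(\E\Hc(\Prob_\infty))^{1/2}$ and $\beta_D(Q)=(\E\G(\Prob_\infty))^{1/2}$, where $\Hc$ is the variance functional of $Q$. Both are seminorms in $Q$, bounded by the norm of $L^2(\nu_0)$. Call $Q$ \emph{tame} if $\beta_{D_j}(Q)\to0$ implies $\alpha_{D_j}(Q)\to0$ for every sequence of designs $(D_j)$.

We first show that tame quantities are dense. Let $\mu$ be a probability measure of full support on $\X$, and consider
\[
Q(f)=F(f(u_1),\dots,f(u_q))+c\int f^r\,d\mu,
\]
with $F$ a polynomial, $r>\deg F$ a positive even integer, and $c>0$. These functionals are dense, since polynomials in finitely many evaluations are dense and $c$ can be arbitrarily small.

Work under a realization of $\Prob_\infty$, and let $x$ satisfy $k_\infty(x,x)>0$. Let $N$ be the standardized version of $Z_x$, and $v=k_\infty(x,\cdot)/(\var Z_x)^{1/2}$. Then $\xi-Nv$ is independent of $N$. Hence $\E(Q\mid Z_x)$ is a polynomial of degree $r$ in $N$, with leading coefficient $c\int v^rd\mu$. Its Hermite expansion gives
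\[
\G_x(\Prob_\infty)\ge c^2b^{-2r}\Bigl(\int k_\infty(x,u)^r\,\mu(du)\Bigr)^2 .
\]
Since $k-k_\infty$ is positive semi-definite, the possible kernels $k_\infty$ are uniformly bounded and equicontinuous. Balls of a given radius have $\mu$-measure bounded below. Thus, for each $\delta>0$, the event $\max_xk_\infty(x,x)\ge\delta$ forces $\G(\Prob_\infty)$ above a positive constant that does not depend on the design.

Consequently, $\beta_{D_j}(Q)\to0$ implies $\E\max_xk_\infty(x,x)^2\to0$. Let $\xi,\xi'$ be conditionally independent draws from $\Prob_\infty$. Each has law $\nu_0$, and $\E(\xi(u)-\xi'(u))^4=12\,\E k_\infty(u,u)^2$. With $\mu'=\mu+\sum_i\delta_{u_i}$, we have
\[
|Q(\xi)-Q(\xi')|\le C(1+\max|\xi|+\max|\xi'|)^{r-1}\int|\xi-\xi'|\,d\mu' .
\]
All moments of $\max|\xi|$ are finite by Fernique's theorem. The Cauchy--Schwarz inequality then gives $2\alpha_{D_j}(Q)^2=\E(Q(\xi)-Q(\xi'))^2\to0$. So $Q$ is tame.

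Now fix $\delta>0$ and a tame $Q$. There is $\eta\in(0,\delta)$ such that $\beta_D(Q)\le\eta$ implies $\alpha_D(Q)\le\delta$. Every $Q'$ within distance $\eta$ of $Q$ then satisfies
\[
\beta_D(Q')=0\ \Longrightarrow\ \alpha_D(Q')\le2\delta\qquad\text{for all }D .
\]
This property therefore holds on a dense open set. Intersect these sets over $\delta=1,1/2,1/3,\dots$, and conclude by Baire's theorem and \eqref{eq:key}.
\end{proof}

\appendix
\section{Technical results and proofs}

\subsection{Conditioning under a general prior}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Fix a countable base of open sets $V\subset\X$, and a countable measure-determining set of bounded continuous functions $\varphi$ on $\R^\ell$. Let $N_n(V)=\#\{i\le n:X_i\in V\}$. Say that $f\in\Sset$ \emph{fits the data} if, for all such $\varphi$ and all such $V$ with $N_n(V)\to\infty$,
\[
\frac1{N_n(V)}\sum_{i\le n}\one_{X_i\in V}\bigl(\varphi(Z_i)-\kappa\varphi(X_i,f(X_i))\bigr)\to0 .
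\]
By the strong law for martingales with bounded increments, $\xi$ fits the data almost surely. The property is jointly measurable in $f$ and the data. Hence, almost surely, $\Prob_\infty$-almost every $f$ fits the data.

Let $f$ and $f'$ fit the data, and let $x$ be a cluster point. Each $V\ni x$ is visited infinitely often, and the averages of the continuous function $u\mapsto\kappa\varphi(u,f(u))-\kappa\varphi(u,f'(u))$ over these visits tend to zero. Shrinking $V$ shows that this function vanishes at $x$. Thus $\kappa(x,f(x))=\kappa(x,f'(x))$, and $f(x)=f'(x)$. Cluster points exist by compactness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deconv}]
For $x\in\X_0$, define $\pi(A)=\E((W-\E W)\one_{\xi(x)\in A})$. The hypothesis gives $\int\kappa(x,y)\pi(dy)=0$, so $\pi=0$. Hence $\E((W-\E W)g(\xi(x)))=0$ for all bounded continuous $g$. By dominated convergence this identity extends to every $x\in\X$.
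\end{proof}

\subsection{Gaussian computations}

\begin{proof}[Proof of Lemma~\ref{lem:rkhs}]
a) The space described is a closed subspace of $\K_0$ with an equivalent norm, so it is a Hilbert space. The kriging equations read $k_n(x,\cdot)=k(x,\cdot)-\sum_iw_ik(X_i,\cdot)$, with weights such that $k_n(x,X_i)=\tau(X_i)^2w_i$. Thus $k_n(x,\cdot)$ belongs to the space, and any $h$ in it satisfies
\[
\langle h,k_n(x,\cdot)\rangle_n=h(x)-\sum_iw_ih(X_i)+\sum_{i:\,\tau(X_i)>0}w_ih(X_i)=h(x).
\]

b) A point $u\notin\Lambda$ has a neighborhood that is disjoint from $\Lambda$ and visited only finitely often. Take $h\ge0$ in $\K_0$, positive at $u$ and zero outside this neighborhood. By a), $c=\sup_{n<\infty}\|h\|_n$ is finite. Then $c^2k_n-h\otimes h$ is positive semi-definite for all finite $n$, hence for $n=\infty$. This means that $h\in\K_\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lambda}]
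Suppose first that $Q(f)=F(f(u_1),\dots,f(u_q))$, with $F$ smooth, $\partial_iF\ge0$ and $\sum_i\partial_iF\le1$. Set $\lambda=\sum_i\E(\partial_iF)\,\delta_{u_i}$. Gaussian integration by parts gives the covariance formula. The Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give
\[
\var Q\le\E\sum_{i,j}\partial_iF\,\partial_jF\,k'(u_i,u_j)\le\E\Bigl(\sum_i\partial_iF\,k'(u_i,u_i)^{1/2}\Bigr)^2\le\int k'(u,u)\,\lambda(du).
\]

In general, take a continuous partition of unity $(\phi_i)$ subordinate to finitely many balls of radius $1/j$, with centers $u_i$. Let $F$ be a mollification of $z\mapsto Q(\sum_iz_i\phi_i)$ at scale $1/j$. It has the properties above, and defines a functional $Q_j$ with
\[
|Q_j(f)-Q(f)|\le\max_{|u-u'|\le1/j}|f(u)-f(u')|+1/j .
\]
So $Q_j\to Q$ in $L^2$. The corresponding measures $\lambda_j$ have a weak limit point $\lambda$, and both relations pass to the limit because $k'$ is continuous.
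\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHJ} Aghion, P., Bolton, P., Harris, C. and Jullien, B. (1991). Optimal learning by experimentation. \emph{Rev. Econ. Stud.} 58, 621--654.
\bibitem{Aron} Aronszajn, N. (1950). Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 337--404.
\bibitem{BBG} Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. \emph{Bernoulli} 25, 2883--2919. arXiv:1608.01118.
\bibitem{BGLPV} Bect, J., Ginsbourger, D., Li, L., Picheny, V. and Vazquez, E. (2012). Sequential design of computer experiments for the estimation of a probability of failure. \emph{Stat. Comput.} 22, 773--793.
\bibitem{BS} Bertsekas, D. P. and Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\bibitem{BDM} Brutzkus, A., Daniely, A. and Malach, E. (2020). ID3 learns juntas for smoothed product distributions. \emph{Conference on Learning Theory}.
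\bibitem{CADY} Cheng, C. X., Astudillo, R., Desautels, T. and Yue, Y. (2024). Practical Bayesian algorithm execution via posterior sampling. \emph{NeurIPS}. arXiv:2410.20596.
\bibitem{DeG} DeGroot, M. H. (1962). Uncertainty, information, and sequential experiments. \emph{Ann. Math. Statist.} 33, 404--419.
\bibitem{Elgot} Elgot, C. C. (1961). Truth functions realizable by single threshold organs. \emph{Symposium on Switching Circuit Theory and Logical Design}.
\bibitem{FLRS} Fishburn, P. C., Lagarias, J. C., Reeds, J. A. and Shepp, L. A. (1990). Sets uniquely determined by projections on axes I. Continuous case. \emph{SIAM J. Appl. Math.} 50, 288--306.
\bibitem{FP} Frazier, P. I. and Powell, W. B. (2011). Consistency of sequential Bayesian sampling policies. \emph{SIAM J. Control Optim.} 49, 712--731.
\bibitem{FPD} Frazier, P. I., Powell, W. B. and Dayanik, S. (2009). The knowledge-gradient policy for correlated normal beliefs. \emph{INFORMS J. Comput.} 21, 599--613.
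\bibitem{LHG} Lartaud, P., Humbert, P. and Garnier, J. (2024). Sequential design for surrogate modeling in Bayesian inverse problems. arXiv:2402.16520.
\bibitem{RV} Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.} 17.
\bibitem{SG} Stange, P. and Ginsbourger, D. (2023). Consistency of some sequential experimental design strategies for excursion set estimation based on vector-valued Gaussian processes. arXiv:2310.07315.
\bibitem{VB} Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. \emph{J. Statist. Plann. Inference} 140, 3088--3095.
\bibitem{WS} Wu, Z. and Schaback, R. (1993). Local error estimates for radial basis function interpolation of scattered data. \emph{IMA J. Numer. Anal.} 13, 13--27.
\end{thebibliography}

\end{document}
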